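# Envy-freeness can be harder to certify than optimality in personalized recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit for envy-freeness checks that a user would not gain from receiving someone else's recommendations. The existing online audit has a duration and a cost that grow linearly with the number $K$ of competing policies, and it was proposed as a tractable alternative to checking optimality. We determine how far it can be improved. With $A$ items, $X$ contexts and $K\ge 2A$ known policies, the minimax cost of certifying $\epsilon$-envy-freeness at fixed confidence is $\Theta(A\min\{X,\log(K/A)\}/\epsilon)$. We also determine the minimax duration under the conservative exploration constraint, and the dependence on the confidence level. In the worst case, a yes-or-no answer about envy takes as long as learning a near-optimal policy. In contrast, the stronger certificate that the user's policy is $\epsilon$-optimal has cost $\Theta(A/\epsilon)$, whatever the number of contexts.

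## 1 Introduction

Personalization gives different people different opportunities. One way to justify these differences is to show that nobody would be better served by another person's recommendations. Do, Corbett-Davies, Atif and Usunier (2022) turned this requirement, *envy-freeness*, into an online audit. Their algorithm OCEF tries $K$ other users' policies on a target user, while preserving a fraction $1-\alpha$ of the user's baseline utility $\mu_0$. Up to logarithms, its worst-case duration is $K/(\epsilon\min\{\epsilon,\alpha\mu_0\})$, and its cost in lost reward is $K/\epsilon$.

OCEF treats policies as unrelated arms, although they all map the same $X$ contexts to the same $A$ items. We ask how much an auditor can gain from this structure. We also revisit an argument of Do et al. (App. A.1) in favor of their criterion: there are $A^X$ potentially optimal policies and far fewer users, so envy can be audited in cases where optimality cannot.

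We make two contributions. **(1)** We determine the minimax duration and cost of an envy audit, up to absolute constants, jointly in $K,A,X,\epsilon,\alpha$ and the confidence $\delta$. When $K\ge A^2$ and $X\gtrsim\log K$, the lower bound at fixed confidence holds for almost every family of deterministic policies. **(2)** We show that comparing the user's policy with *all* policies can be much easier than comparing it with those of other users.

For fixed $\delta$, $K\ge2A$ and $\mu_0\ge1/2$, the bounds are as follows.

| | Cost | Duration when $\alpha\ge\epsilon$ |
|---|---|---|
| Envy, OCEF | $\tilde O(K/\epsilon)$ | $\tilde O(K/\epsilon^2)$ |
| Envy, minimax | $\Theta(A\min\{X,\log\frac KA\}/\epsilon)$ | $\Theta(A\min\{X,\log\frac KA\}/\epsilon^2)$ |
| Optimality | $\Theta(A/\epsilon)$ | $O((A+X\log X)/\epsilon^2)$, tight if $A\ge X^{2/3}$ |

The reason for the reversal is that one better item in one context refutes optimality. The same finding does not establish envy, because every policy that uses this item may lose more in other contexts.

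Sec. 2 reviews earlier work and Sec. 3 defines the two certificates. Sec. 4 treats envy-freeness and Sec. 5 treats optimality. All proofs are in App. A.

## 2 Related work

**Auditing and envy.** Our model, auditing scenario and evaluation criteria come from Do et al. (2022), who prove upper bounds only. Li et al. (2026) study noisy queries for finding an envy-free allocation of goods. Ajarra and Basu (2026) study active audits of multi-group fairness. Neither work concerns the certification of given recommendation policies.

**Multi-armed bandits.** Sharing observations between policies goes back to EXP4 (Auer et al. 2002). Our upper bound for envy combines known tools: the Tsallis regularizer (Kale 2014; Cesa-Bianchi et al. 2025), implicit exploration (Neu 2015), and an initial phase that earns an exploration budget (Wu et al. 2016).

The quantity $A\log(K/A)$ appears in lower bounds for identification with grouped feedback (Chen, He and Zhang 2024) and for regret with expert advice (Ito 2024; Cesa-Bianchi et al. 2025; Chase, Ito and Mehalel 2025). We borrow from this line the idea of grouping policies by item. Those bounds do not restrict the number of contexts. Ours concerns a binary decision and uses only $O(\log(K/A))$ i.i.d. contexts, which is what gives the tight dependence on $X$.

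**Testing versus learning.** Goldreich, Goldwasser and Ron (1998) showed that small random classes can be hard to test although a larger class is easy. Lemma 5 adapts this idea, in a form related to soft covering (Wyner 1975). The best performance in a class can sometimes be estimated faster than it can be attained (Blum and Hu 2018; Kong, Valiant and Brunskill 2020; Lee et al. 2023). Theorem 2 rules out such a saving for general policy families.

**Sequential search.** Our optimality audit discards candidates by the CUSUM rule of quickest search (Lai et al. 2011). Its duration lower bound extends the second moment method for sparse mixtures (Ingster 1997) to our adaptive setting.

## 3 Certificates for recommendation policies

### 3.1 Framework

Fix a target user, $X\ge1$ contexts and $A\ge2$ items. An *environment* consists of a context distribution $q$ and of reward distributions on $[0,1]$ with means $\rho(a|x)$. The utility of a policy $\pi$ is
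$$u(\pi)=\sum_{x,a}q(x)\pi(a|x)\rho(a|x).$$

The auditor knows a family $\Pi$ of policies that contains the user's own policy $\pi^0$, called the *baseline*. The environment is unknown. We write $\mu_0=u(\pi^0)>0$ and $\mu^*=\max_{\pi\in\Pi}u(\pi)$. At round $t$, the auditor chooses $\pi_t\in\Pi$ and observes a fresh context $x_t\sim q$, an item $a_t\sim\pi_t(\cdot|x_t)$ and its reward $r_t$.

In an *envy audit*, $\Pi=\{\pi^0,\dots,\pi^K\}$ lists the policies of the target user and of $K$ others. In an *optimality audit*, $\Pi$ is the set of all policies.

*Remark.* OCEF does not read the probabilities $\pi^k(a|x)$. Some access to them is necessary to beat linear dependence on $K$. With one context and two items of rewards $0$ and $1$, unknown policies are arbitrary Bernoulli arms.

### 3.2 Objectives and evaluation metrics

Let $\epsilon,\alpha\in(0,1]$ and $\delta\in(0,1/10]$. An audit stops at a round $\tau$, its *duration*. It is *correct* if it returns `reject` only when $\mu^*>\mu_0$, and `certify` only when $\mu^*\le\mu_0+\epsilon$. Its *cost* is $C_\tau$, where $C_t=\sum_{s\le t}(\mu_0-u(\pi_s))$. The conservative constraint is
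$$C_t\le\alpha\mu_0t\qquad\text{for all }t\le\tau.\tag{1}$$

**Definition.** An audit is *$(T,\Gamma)$-valid* for $\Pi$ if, in every environment with $\mu_0\ge1/2$, the following hold together with probability at least $1-\delta$: it stops, it is correct, it satisfies (1), $\tau\le T$, and $C_\tau\le\Gamma$.

Either bound may be infinite, so our lower bounds on duration and cost hold separately. Logarithms are natural. Implicit constants are absolute unless stated otherwise.

Both of our algorithms begin with **Warm-up$(n,\Gamma)$**: play the baseline until at least $n$ rounds have passed and the total reward is at least $4\Gamma/\alpha$.

## 4 Certifying envy-freeness

### 4.1 The MIX algorithm

MIX learns a mixture of the available policies. Its average reward approaches $\mu^*$, and can exceed $\mu^*$ only through noise.

If $K<A$, we regard the index of the chosen policy as the item, which replaces $A$ by $K+1$. We may therefore assume $A\le K+1$ when describing the algorithm.

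We represent policies by points $p^k$ and features $\phi_{x,a}$, with coordinates in $[0,1]$, such that $\langle p^k,\phi_{x,a}\rangle=\pi^k(a|x)$. Let $P$ be the convex hull of the $p^k$, and delete any coordinate that vanishes on $P$. For $\omega\in[1/2,1)$, set
$$F(p)=-\frac1{1-\omega}\sum_jp_j^\omega,\qquad R=\max_{p\in P}(-F(p)).$$
MIX uses whichever of the following representations has the smaller value of $RA^\omega$.

- *By policies:* $p^k=e_k$, $\phi_{x,a}=(\pi^k(a|x))_k$ and $1/(1-\omega)=2+\log\frac{K+1}A$. Here $R=(K+1)^{1-\omega}/(1-\omega)$, so $RA^\omega\le eA(2+\log\frac{K+1}A)$.
- *By context–item pairs:* $p^k=(\pi^k(a|x))_{x,a}$, $\phi_{x,a}=e_{x,a}$ and $\omega=1/2$. Here $RA^\omega\le2AX$.

> **Algorithm 1: MIX**
>
> Set $\epsilon_0=\epsilon/9$, $\ell=\log(10/\delta)$, $\beta=\epsilon_0/A$, $\eta=\epsilon_0/A^\omega$ and $n=\lceil(RA^\omega+2A\ell)/\epsilon_0^2\rceil$.
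>
> 1. Run Warm-up$(n,7n\epsilon_0)$. Let $\hat\mu_0$ be the mean of its first $n$ rewards.
> 2. For $t=1,\dots,n$:
>    - Let $p_t$ minimize $\eta\sum_{s<t}\langle p,g_s\rangle+F(p)$ over $P$.
>    - Write $p_t$ as a mixture of the $p^k$. Draw $k_t$ from this mixture and play $\pi^{k_t}$.
>    - Set $w_t=\langle p_t,\phi_{x_t,a_t}\rangle$ and $g_t=(1-r_t)\phi_{x_t,a_t}/(w_t+\beta)$.
> 3. Return `reject` if $\frac1n\sum_tr_t>\hat\mu_0+2\epsilon_0$, and `certify` otherwise.

### 4.2 Analysis

The complexity of an envy audit is governed by
$$A'=\min\{A,K\},\qquad H=\min\{X,\log(eK/A')\},\qquad D=A'\big(H+\log(1/\delta)\big).$$

**Theorem 1 (Upper bound).** *For every family $\{\pi^0,\dots,\pi^K\}$ and every environment, with probability at least $1-\delta$:*

- *MIX is correct and satisfies (1).*
- *Its duration is $O\big(D/(\epsilon\min\{\epsilon,\alpha\mu_0\})\big)$.*
- *$C_t=O(D/\epsilon)$ at all times.*

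The main result of this section is that these bounds cannot be improved.

**Theorem 2 (Lower bound).** *Let $\epsilon\le1/250$. For all $K,X\ge1$ and $A\ge2$, there is a family of deterministic policies $\pi^0,\dots,\pi^K$ for which every $(T,\Gamma)$-valid audit has*
$$\Gamma=\Omega\Big(\frac D\epsilon\Big),\qquad T=\Omega\Big(\frac D{\epsilon\min\{\epsilon,\alpha\}}\Big).$$
*The cost bound does not use (1). The bound $T=\Omega(D/\epsilon^2)$ holds even if the auditor knows $q$, ignores (1), and may play policies outside the family.*

For $K\ge Ae^X$, the duration is thus $\Omega(AX/\epsilon^2)$. This many rounds suffice, up to a constant, to learn an $\epsilon$-optimal policy by running a bandit algorithm in each context.

Hardness does not require a specially designed family.

**Theorem 3 (Almost every family).** *Let $\epsilon\le1/250$, $K\ge\max\{A^2,K_0\}$ and $X\ge4096\log K$, where $K_0$ is an absolute constant. Fix a deterministic baseline. For all but a fraction $1/K$ of the $K$-tuples of deterministic policies, the conclusions of Theorem 2 hold with $A\log K$ in place of $D$.*

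The proofs compare two kinds of environments, both containing many context–item pairs that beat the baseline. In one kind, these pairs line up along another user's policy. In the other, they line up along a policy that nobody receives.

## 5 Certifying optimality

### 5.1 The SPOT algorithm

SPOT runs short *trials*, each of which compares a random item with the baseline in one context. A *step* of a trial uses two consecutive visits to that context. The item is shown on the first visit and the baseline is played on the second. The outcome of the step is the first reward minus the second.

The expected number of trials is bounded independently of $X$. The algorithm needs neither $q$ nor the probabilities of $\pi^0$. It has a second confidence parameter $\delta'$, which equals $\delta/2$ except in Sec. 5.3.

> **Algorithm 2: SPOT**
>
> Set $\ell=\log(10/\delta')$, $L=\ell+\log X$, $N=2A\log(2/\delta)/\epsilon$ and $n=\lceil10^4(A\log(2/\delta)+XL)/\epsilon^2\rceil$.
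>
> 1. Run Warm-up$(n,8N+20\ell/\epsilon)$. Let $V_x$ count the visits to $x$ in its first $n$ rounds.
> 2. Set $\theta_x=\epsilon/8+12\sqrt{L/V_x}$. Call $x$ *active* if $V_x>0$ and $\theta_x\le1$.
> 3. Give each active $x$ a queue of $N_x$ trials, where $N_x$ is an independent unbiased rounding of $NV_x/n$ to an adjacent integer. Each trial gets an independent uniform item.
> 4. For $n$ more rounds, serve the first trial in the queue of the current context, or play the baseline if there is none.
>    - Discard a trial in context $x$ as soon as the mean of its outcomes is below $\theta_x$.
>    - Return `reject` as soon as an active context $x$ has completed $m_x=\lceil V_x/16\rceil$ steps in total.
> 5. Return `certify`.

### 5.2 Analysis

**Theorem 4 (Upper bound).** *For every baseline and every environment, with probability at least $1-\delta$:*

- *SPOT is a correct optimality audit and satisfies (1).*
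- *Its duration is $O\Big(\dfrac{A\log(1/\delta)}{\epsilon\min\{\epsilon,\alpha\mu_0\}}+\dfrac{X\log(X/\delta)}{\epsilon^2}\Big)$.*
- *$C_t=O(A\log(1/\delta)/\epsilon)$ at all times.*

**Theorem 5 (Lower bound).** *Let $\epsilon\le1/250$ and let the baseline be deterministic. Every $(T,\Gamma)$-valid optimality audit has*
$$\Gamma=\Omega\Big(\frac{A\log(1/\delta)}\epsilon\Big),\qquad T=\Omega\Big(\frac{A\log(1/\delta)}{\epsilon\min\{\epsilon,\alpha\}}+\frac{X\log(1+A^2/X)}{\epsilon^2}\Big).$$

The cost of SPOT is therefore optimal. For fixed $\delta$, its duration is optimal when $A\ge X^{2/3}$.

For fixed $\delta$ and $K\ge A$, certifying envy-freeness costs $\Theta(H)$ times more than certifying optimality in the worst case. The durations differ by the same factor when $A\ge X\log X$. This factor reaches $X$ for large $K$.

For $\alpha\ge\epsilon$, the gap in duration is not due to SPOT's larger set of actions, by the last sentence of Theorem 2. The lower bound on the cost of an envy audit does use the scenario of Do et al., since an auditor free to deploy new policies could offset its losses. Their argument for envy-freeness remains valid for duration when contexts are numerous, for instance when $A=X^{2/3}$ and $\log K\ll X^{1/3}$.

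### 5.3 Full audit

Consider now $M$ users, audited in parallel, each with baseline utility at least $1/2$. Let $\epsilon\le1/250$. The auditor issues one verdict for the whole system and must satisfy (1) for every user.

**Exact criterion.** The auditor may reject only if $\mu^*>\mu_0$ for some user, and certify only if $\mu^*\le\mu_0+\epsilon$ for all users.

**Corollary 1.** *Let $M>A^2$ and $X\ge\log M$. The minimax value of the largest per-user cost of auditing envy-freeness is $\Theta(A\log(M/\delta)/\epsilon)$. Optimality can be audited with per-user cost $O((A\log(1/\delta)+\log M)/\epsilon)$.*

**Probabilistic criterion.** A system is $(\epsilon,\gamma,\lambda)$-envy-free if at most a fraction $\lambda$ of its users would gain more than $\epsilon$ from each of more than a fraction $\gamma$ of the users' policies. The AUDIT algorithm of Do et al. either certifies this property or establishes that some user is envious.

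**Corollary 2.** *Fix $\delta$ and $\lambda\in(0,1/2)$, and let $\gamma\le1/4$. Over systems of any size, the minimax total cost of this task is $\Theta_{\delta,\lambda}(D/\epsilon)$, with $D$ evaluated at $K=\lceil1/\gamma\rceil$.*

## 6 Conclusion

Reading the policies reduces the dependence of an envy audit on the number of users from linear to logarithmic once users outnumber items. No further minimax improvement is possible. An optimality certificate implies envy-freeness against any population, and its cost depends on neither the number of competing policies nor the number of contexts.

We have not determined the duration of optimality audits when $A$ is much smaller than $X^{2/3}$, nor the dependence of its context term on $\delta$. Our constants are not optimized, and we make no empirical claims.

## A Proofs

### A.1 Useful lemmas

We use the Hoeffding, maximal Azuma–Hoeffding and Pinsker inequalities. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

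**Lemma 1.** *Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with sum $S$. If their conditional means always sum to at most $y$, then $\mathbb P(S>2y+\ell)\le e^{-\ell}$. If they always sum to at least $y$, then $\mathbb P(S<y/2-\ell)\le e^{-\ell}$.*

*Proof.* On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Hence $\mathbb Ee^S\le e^{2y}$ in the first case and $\mathbb Ee^{-S}\le e^{-y/2}$ in the second. Apply Markov's inequality. ∎

**Lemma 2.** *Let $\Gamma\ge\ell$. With probability at least $1-2e^{-\ell}$, Warm-up$(n,\Gamma)$ lasts between $\Gamma/(\alpha\mu_0)$ and $n+\lceil10\Gamma/(\alpha\mu_0)\rceil$ rounds. Any continuation that keeps $C_t\le\Gamma$ then satisfies (1).*

*Proof.* Apply Lemma 1 twice. The first $\lfloor\Gamma/(\alpha\mu_0)\rfloor$ baseline rewards sum to at most $2\Gamma/\alpha+\ell<4\Gamma/\alpha$. The first $\lceil10\Gamma/(\alpha\mu_0)\rceil$ sum to at least $5\Gamma/\alpha-\ell\ge4\Gamma/\alpha$. The cost is zero during the warm-up, and afterwards $\Gamma\le\alpha\mu_0t$. ∎

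The next lemma is a classical consequence of time reversal.

**Lemma 3.** *Let $S_j$ be a random walk from $0$ with i.i.d. increments in $[-2,1]$ of mean $g>0$. Then $\mathbb P(S_j\ge0\text{ for all }j)\ge g$.*

*Proof.* Let $M_j=\max_{0\le i\le j}S_i$. Then $M_j-M_{j-1}\le\mathbf 1\{S_j>M_{j-1}\}$. Reversing the increments shows that this event has probability $v_j=\mathbb P(S_1>0,\dots,S_j>0)$. Thus $jg\le\mathbb EM_j\le v_1+\dots+v_j$. The sequence $v_j$ is nonincreasing, so its limit is at least $g$. ∎

### A.2 Proof of Theorem 1

Count rounds from the end of the warm-up. Let $\pi^*$ be a best policy of the family, represented by $p^*$.

**Step 1: a deterministic inequality.** Let $B_F$ be the Bregman divergence of $F$. The standard bound for follow-the-regularized-leader (Lattimore and Szepesvári 2020, Th. 28.5) states that, for every $t$,
$$\sum_{s\le t}\langle p_s-p^*,g_s\rangle\le\frac{F(p^*)-F(p_1)}\eta+\sum_{s\le t}\Big(\langle p_s-p_{s+1},g_s\rangle-\frac{B_F(p_{s+1},p_s)}\eta\Big).$$
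The first term is at most $R/\eta$.

Since $g_s\ge0$, a coordinate $j$ contributes positively to the $s$-th summand only if $p_{s+1,j}<p_{s,j}$. Its divergence is then at least $\frac\omega2p_{s,j}^{\omega-2}(p_{s,j}-p_{s+1,j})^2$. As $\omega\ge1/2$, its contribution is at most $\eta p_{s,j}^{2-\omega}g_{s,j}^2$.

For $\phi$ with coordinates in $[0,1]$, we have $\sum_jp_j^{2-\omega}\phi_j^2\le\langle p,\phi\rangle^{2-\omega}$. Put $Y_s=\beta/(w_s+\beta)$. The $s$-th summand is then at most $\eta\beta^{-\omega}Y_s^\omega$. Also $\langle p_s,g_s\rangle\ge1-r_s-Y_s$. Therefore
$$\sum_{s\le t}(1-r_s)\le\sum_{s\le t}\langle p^*,g_s\rangle+\frac R\eta+\sum_{s\le n}Y_s+\eta\beta^{-\omega}\sum_{s\le n}Y_s^\omega.\tag{2}$$

**Step 2: concentration.** Given the past and $x_s$, item $a$ is shown with probability $\langle p_s,\phi_{x_s,a}\rangle$. So $Y_s$ has conditional mean at most $\beta A=\epsilon_0$. By Jensen's inequality, $Y_s^\omega$ has conditional mean at most $\epsilon_0^\omega$. Since $\ell\le n\epsilon_0^\omega$, Lemma 1 gives, except with probability $2e^{-\ell}$,
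$$\sum_{s\le n}Y_s\le2n\epsilon_0+\ell,\qquad\eta\beta^{-\omega}\sum_{s\le n}Y_s^\omega\le3n\epsilon_0.$$

Let $y_s=(1-r_s)\pi^*(a_s|x_s)\in[0,1]$. Then
$$\beta\langle p^*,g_s\rangle\le\frac{\beta y_s}{w_s+\beta y_s}\le\log(1+\beta y_s/w_s),$$
and $y_s/w_s$ has conditional mean at most $1-\mu^*$. By Ville's inequality, except with probability $e^{-\ell}$, we have $\sum_{s\le t}\langle p^*,g_s\rangle\le t(1-\mu^*)+\ell/\beta$ for all $t$. Substituting in (2), for all $t\le n$,
$$t\mu^*-\sum_{s\le t}r_s\le5n\epsilon_0+\frac{RA^\omega+2A\ell}{\epsilon_0}\le6n\epsilon_0.$$

**Step 3: conclusion.** Except with probability $4e^{-\ell}$, we have $|\hat\mu_0-\mu_0|\le\epsilon_0$ and $|\sum_{s\le t}(r_s-u(\pi^{k_s}))|\le n\epsilon_0$ for all $t\le n$. Thus $C_t\le7n\epsilon_0$ throughout, and the mean reward lies in $[\mu^*-6\epsilon_0,\mu^*+\epsilon_0]$.

A rejection therefore implies $\mu^*>\mu_0$, and a certificate implies $\mu^*\le\mu_0+9\epsilon_0$. Since $n=O(D/\epsilon^2)$, Lemma 2 gives (1) and the duration. The total failure probability is at most $9e^{-\ell}<\delta$. ∎

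### A.3 Proofs of Theorems 2 and 3

In this section, rewards are Bernoulli. The baseline always shows item $0$, which has mean $1/2$. All other means equal
$$\rho_-=\tfrac12-56\epsilon\qquad\text{or}\qquad\rho_+=\tfrac12+8\epsilon.$$
Both lie in $[1/4,3/4]$, so $\mathrm{kl}(\rho_-,\rho_+)\le\frac{16}3(64\epsilon)^2$. Unused contexts have probability zero and unused items have mean $\rho_-$. A family with too few policies is padded with copies of a non-baseline policy.

**Lemma 4.** *Suppose $\Pi$ contains the policies that always show item $b$, for $b=1,\dots,B$. Every $(T,\Gamma)$-valid audit, even one allowed to play any policy, has*
$$\Gamma':=\min\{\Gamma,56\epsilon T,\alpha T\}=\Omega(B\log(1/\delta)/\epsilon).$$
*Without (1), the same holds with $\alpha T$ omitted.*

*Proof.* Use one context. In environment $0$, all nonzero items have mean $\rho_-$. In environment $b$, item $b$ has mean $\rho_+$ instead.

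In environment $0$, the cost equals the observable quantity $56\epsilon\sum_s(1-\pi_s(0))$. Interrupt the audit just before this quantity would exceed $\Gamma'$. Let $E$ be the event that it certifies without interruption, and let $n_b$ count the displays of item $b$. Then
$$\mathbb P_0(E)\ge1-\delta,\qquad\mathbb P_b(E)\le\delta,\qquad\sum_b\mathbb E_0n_b\le\frac{\Gamma'}{56\epsilon}.$$
The change-of-measure inequality (Kaufmann, Cappé and Garivier 2016, Lemma 1), applied at finite horizons and passed to the limit, gives
$$\mathbb E_0[n_b]\,\mathrm{kl}(\rho_-,\rho_+)\ge\mathrm{kl}(\mathbb P_0(E),\mathbb P_b(E))\ge\log\frac1{2.4\delta}.$$
Sum over $b$. ∎

Now take $m$ equally likely contexts and items $0,\dots,d-1$. A *cell* is a context–item pair, and a *pattern* $z$ assigns a bit to each cell. For $a\ne0$, cell $(x,a)$ has mean $\rho_+$ if $z_{x,a}=1$ and $\rho_-$ otherwise. A deterministic policy $f$ then has utility $u_z(f)=\frac12+64\epsilon\,s(f,z)$, where
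$$s(f,z)=\frac1m\sum_{x:f(x)\ne0}\Big(z_{x,f(x)}-\frac78\Big).$$

**Lemma 5.** *There are constants $J_0,c_1>0$ with the following property. Let $d\ge2$, $J\ge\max\{d^2,J_0\}$ and $m=\lceil4096\log J\rceil$. Draw deterministic policies $f_1,\dots,f_J$ independently and uniformly. With probability at least $1-1/J$, there are distributions $\nu_0,\nu_1$ on patterns such that:*

- *(a) Under $\nu_0$, surely $u_z(f_k)\le\frac12-\epsilon$ for all $k$.*
- *(b) Under $\nu_1$, surely $u_z(f_k)\ge\frac12+2\epsilon$ for some $k$.*
- *(c) Every randomized procedure that adaptively samples at most $c_1d\log J/\epsilon^2$ rewards from cells of its choice has $\mathbb P_{\nu_1}(\text{accept})\ge\mathbb P_{\nu_0}(\text{accept})-1/5$. The procedure may depend on $f_1,\dots,f_J$.*

*Proof.* **Step 1: the distributions.** For a policy $f$, let $\nu_f$ put a $1$ in every cell $(x,f(x))$ and independent fair bits elsewhere. Let $\bar\nu$ be the average of $\nu_f$ over all $d^m$ policies, and let $\nu_1=\frac1J\sum_k\nu_{f_k}$.

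Except with probability $Je^{-m/8}$, every $f_k$ is nonzero in at least $m/4$ contexts. On this event, $s(f_k,z)\ge1/32$ under $\nu_{f_k}$, which proves (b).

Under $\bar\nu$, different contexts are independent and each bit has mean $\frac12+\frac1{2d}\le\frac34$. So $s(f_k,z)$ has mean at most $-1/32$. By Hoeffding's inequality, it exceeds $-1/64$ with probability at most $e^{-m/2048}\le J^{-2}$. Let $\nu_0$ be $\bar\nu$ conditioned on $s(f_k,z)\le-1/64$ for all $k$. Then (a) holds, and $\nu_0$ is within $1/J$ of $\bar\nu$ in total variation.

**Step 2: procedures that read bits exactly.** Let $h=\lfloor d\log J/12\rfloor$. Fix an assignment $w$ of bits to a set $Q$ of at most $h$ cells. Under $\nu_f$, the pattern agrees with $w$ with probability $2^{-|Q|}W(f)$, where
$$W(f)=\prod_{x:(x,f(x))\in Q}2w_{x,f(x)}.$$
Let $Q_x$ be the part of $Q$ in context $x$. For uniform $f$,
$$\mathbb EW(f)^2\le\prod_x(1+3|Q_x|/d)\le e^{3h/d}\le J^{1/4}.$$

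The average of $J$ i.i.d. copies of a nonnegative variable $W$ falls below $\mathbb EW-v$ with probability at most $\exp(-Jv^2/(2\mathbb EW^2))$ (Maurer 2003). Take $v=1/20$ and a union bound over the at most $3^{dm}$ assignments. Except with probability $3^{dm}\exp(-J^{3/4}/800)$, all of them satisfy
$$\nu_1(z\text{ agrees with }w)\ge\bar\nu(z\text{ agrees with }w)-2^{-|Q|}/20.\tag{3}$$
Since $d\le\sqrt J$, the two failure probabilities sum to at most $1/J$ for $J_0$ large enough.

A deterministic procedure that adaptively reads at most $h$ bits accepts on a disjoint union of such agreement events. Their weights $2^{-|Q|}$ sum to at most $1$. We sum (3) over these events, pass from $\bar\nu$ to $\nu_0$, and average over internal randomness. For $J\ge20$, every randomized procedure that reads at most $h$ bits thus has
$$\mathbb P_{\nu_1}(\text{accept})\ge\mathbb P_{\nu_0}(\text{accept})-1/10.\tag{4}$$

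**Step 3: simulating rewards.** For $J_0$ large enough, $h\ge10^{-5}dm$. Put $c=10^{-5}/2100$ and $j=\lfloor c^2/\epsilon^2\rfloor$. By Pinsker's inequality, the two possible laws of the first $j$ rewards of a cell are at total variation distance $\kappa\le105\epsilon\sqrt j\le105c$. They can therefore be written as $(1-\kappa)G+\kappa G_0$ and $(1-\kappa)G+\kappa G_1$, with a common distribution $G$.

We simulate the rewards of each cell with a nonzero item as follows.

- With probability $1-\kappa$, draw its first $j$ rewards from $G$ without reading its bit.
- Otherwise, read its bit and draw them from $G_0$ or $G_1$ accordingly.
- If a $(j+1)$-th reward is requested, read the bit and generate all further rewards directly.

This simulation is exact for every pattern. Set $c_1=c^2/480$. Since $h\ge d\log J/24$, a procedure as in (c) takes at most $n=c^2h/(20\epsilon^2)$ samples. The expected number of bits read is at most
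$$\kappa dm+\frac n{j+1}\le\frac h{20}+\frac h{20}.$$

Stop the simulation without accepting if it needs more than $h$ bits. By Markov's inequality, this lowers the acceptance probability under $\nu_0$ by at most $1/10$. It cannot raise the acceptance probability under $\nu_1$. Now (4) gives (c). ∎

**From samples to duration and cost.** Consider an environment in which every non-baseline policy has utility at most $\frac12-\epsilon$. Each round that uses such a policy costs at least $\epsilon$. So with probability at least $1-\delta$, a valid audit certifies after showing nonzero items at most
$$n^*=\min\{T,\ \Gamma/\epsilon,\ \alpha T/\epsilon\}$$
times. Call this event $E$. If (1) is not required, omit the third term. If arbitrary policies are allowed, take $n^*=T$. In every case it suffices to bound $n^*$ from below.

*Proof of Theorem 3.* Relabel the items in each context so that the baseline shows item $0$. Apply Lemma 5 with $d=A$ and $J=K$ to the first $m\le X$ contexts. By (a), $\mathbb P_{\nu_0}(E)\ge0.9$. By (b), $\mathbb P_{\nu_1}(E)\le0.1$.

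A procedure that simulates the audit can accept exactly on $E$ using at most $n^*$ samples, because it can generate the contexts and the rewards of item $0$ itself. By (c), $n^*>c_1A\log K/\epsilon^2$. ∎

*Proof of Theorem 2.* Let $B=\min\{A-1,K\}\in[A'/2,A']$. Lemma 4 gives the claim with $A'\log(1/\delta)$ in place of $D$. This suffices if $H$ is bounded by a constant. Otherwise, we build a second family that gives the claim with $A'H$ in place of $D$, and use the harder of the two.

Put $J=\lfloor e^{H/5000}\rfloor$. For large $H$, we have $J\ge\max\{4,J_0\}$, $m\le H\le X$ and $BJ\le A'e^{H-1}\le K$. Take $f_1,\dots,f_J,\nu_0,\nu_1$ from Lemma 5 with $d=2$. For $b\le B$ and $k\le J$, policy $(b,k)$ shows item $b$ where $f_k(x)=1$, and item $0$ elsewhere. The means of each item $b$ are given by its own pattern $z^b$.

Draw all $B$ patterns independently from $\nu_0$. Then $\mathbb P(E)\ge0.9$ by (a). On $E$, at most $B/10$ of the items $1,\dots,B$ are shown more than $10n^*/B$ times. Hence there is an item $b$ for which the event
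$$E_b=E\cap\{b\text{ is shown at most }10n^*/B\text{ times}\}$$
has probability at least $0.81$. If $z^b$ is drawn from $\nu_1$ instead, a certificate is incorrect by (b), so $E_b$ has probability at most $0.1$.

A procedure that draws the other patterns itself can accept exactly on $E_b$ using at most $10n^*/B$ samples from $z^b$. By (c), $10n^*/B>2c_1\log J/\epsilon^2$. Thus $n^*=\Omega(A'H/\epsilon^2)$. ∎

### A.4 Proof of Theorem 4

Write $\rho_0(x)=\sum_a\pi^0(a|x)\rho(a|x)$ and $\Delta_x=\max_a\rho(a|x)-\rho_0(x)$. Then $\mu^*-\mu_0=\sum_xq(x)\Delta_x$.

Within a trial, the running sum of (outcome $-\ \theta_x$) has increments in $[-2,1]$. The trial ends when this sum first becomes negative, so the sum never falls below $-2$. Consequently, after $j$ steps in context $x$,
$$\text{the sum of all outcomes in }x\text{ is at least }j\theta_x-2N_x.\tag{5}$$
For active $x$ we have $V_x\ge144L$. Since $2N/n\le\epsilon/256$,
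$$\frac{m_x\theta_x}2\ge\frac{\epsilon V_x}{256}+\frac38\sqrt{LV_x}\ge\frac{2NV_x}n+2\ge2N_x.\tag{6}$$

**Step 1: false rejections.** Condition on the warm-up and the queues, and let $x$ be active with $\Delta_x=0$. Its successive outcomes, padded with zeros once they cease, lie in $[-1,1]$ and have nonpositive conditional means.

If $x$ completes $m_x$ steps, then (5) and (6) show that these outcomes sum to at least $m_x\theta_x/2$. This has probability at most $\exp(-m_x\theta_x^2/8)\le e^{-L}$. A union bound over contexts shows that, except with probability $e^{-\ell}$, a rejection comes from a visited context with $\Delta_x>0$. In that case $\mu^*>\mu_0$.

**Step 2: false certificates.** Suppose $\sum_xq(x)\Delta_x>\epsilon$. Except with probability $e^{-n\epsilon^2/8}\le e^{-\ell}$, we have $\sum_xV_x\Delta_x/n\ge3\epsilon/4$. By Cauchy–Schwarz, summing over visited contexts,
$$\sum_x\frac{V_x}n\theta_x\le\frac\epsilon8+12\sqrt{\frac{LX}n}\le\frac\epsilon4.$$
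Thus $\sum_x\frac{V_x}n(\Delta_x-\theta_x)_+\ge\epsilon/2$, and only active contexts contribute to this sum.

Draw an infinite sequence of outcomes for each trial in advance. Call the trial *endless* if it would never be discarded. A trial in $x$ receives a best item with probability at least $1/A$. By Lemma 3, it is therefore endless with probability at least $v_x=(\Delta_x-\theta_x)_+/A$.

Given the warm-up, $N_x$ is a sum of independent Bernoulli variables with total mean $NV_x/n$. So the conditional probability that no trial is endless is at most
$$\prod_x\mathbb E(1-v_x)^{N_x}\le\exp\Big(-\sum_x\frac{NV_xv_x}n\Big)\le e^{-N\epsilon/(2A)}=\frac\delta2.$$

Let $V'_x$ count the visits to $x$ in the $n$ rounds after the warm-up. By Lemma 1, except with probability $2e^{-\ell}$, all contexts satisfy $V_x\le2nq(x)+L$ and $V'_x\ge nq(x)/2-L$. For active $x$, this gives
$$V'_x\ge V_x/4-5L/4\ge V_x/8+2\ge2m_x.$$
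A context with an endless trial never empties its queue. It therefore completes $m_x$ steps, unless SPOT has already rejected.

**Step 3: cost.** Let $\bar N=\sum_xN_x$. By Lemma 1, $\bar N\le2N+\ell$ except with probability $e^{-\ell}$.

After the warm-up, put $\sigma_s=1$ if round $s$ is the first visit of a step, $\sigma_s=-1$ if it is the second, and $\sigma_s=0$ otherwise. Let $Z_s=\sigma_s(r_s-\rho_0(x_s))$. Then $|Z_s|\le|\sigma_s|$, and the conditional mean of $Z_s$ given the past is $u(\pi_s)-\mu_0$.

Set $\xi=\epsilon/16$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process
$$\exp\Big(\xi\sum_{s\le t}Z_s-\xi^2\sum_{s\le t}|\sigma_s|+\xi C_t\Big)$$
is a supermartingale. Except with probability $e^{-\ell}$, it stays below $e^\ell$.

Suppose $j$ steps are complete at round $t$. At most $\bar N$ steps are incomplete. By (5), $\sum_sZ_s\ge j\epsilon/8-3\bar N$, while $\sum_s|\sigma_s|\le2j+\bar N$. Hence
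$$C_t\le-\frac{j\epsilon}8+3\bar N+\xi(2j+\bar N)+\frac\ell\xi\le4\bar N+\frac{16\ell}\epsilon\le8N+\frac{20\ell}\epsilon.$$

Lemma 2 now gives (1) and the duration. The absence of an endless trial in Step 2 has probability at most $\delta/2$. All other failures together have probability at most $8e^{-\ell}<\delta'$. ∎

### A.5 Proof of Theorem 5

Relabel the items so that the baseline shows item $0$. Lemma 4 with $B=A-1$ gives the cost bound and the first term of the duration.

For the second term, let $q$ be uniform and let rewards be Bernoulli. Under $\mathbb P_0$, all means equal $1/2$. Under $\mathbb P_1$, each context independently has one uniformly chosen nonzero item of mean $1/2+2\epsilon$. A valid audit must certify under $\mathbb P_0$ and reject under $\mathbb P_1$. The laws of the first $T$ rounds must therefore be at total variation distance at least $0.8$. We let the audit play the baseline after it stops.

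Condition on the context sequence, and let $n_x$ count its visits to $x$. Let $\Lambda_{x,a}$ be the running product of the likelihood ratios $1\pm4\epsilon$ of the rewards seen in cell $(x,a)$. The overall likelihood ratio is $\prod_x\bar\Lambda_x$, where $\bar\Lambda_x=\frac1B\sum_{a\ne0}\Lambda_{x,a}$.

Put $\chi=16\epsilon^2$ and $\Phi_x=1+\sum_{a\ne0}(\Lambda_{x,a}-1)^2$. When $i$ visits to $x$ remain, define
$$U_x=\bar\Lambda_x^2+\frac{(1+2\chi)^i-1}{B^2}\,\Phi_x.$$
Under $\mathbb P_0$, showing $a\ne0$ in $x$ increases $\Phi_x$ in expectation by $\chi\Lambda_{x,a}^2\le2\chi\Phi_x$. It increases $\bar\Lambda_x^2$ in expectation by $\chi\Lambda_{x,a}^2/B^2$. The expected new value of $U_x$ is thus
$$\bar\Lambda_x^2+\frac{(1+2\chi)^{i-1}(\Phi_x+\chi\Lambda_{x,a}^2)-\Phi_x}{B^2}\le U_x.$$
Showing item $0$ does not increase $U_x$ either. Each round changes only one factor, so $\prod_xU_x$ is a supermartingale. Comparing its final and initial values gives
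$$\mathbb E_0\Big[\prod_x\bar\Lambda_x^2\ \Big|\ \text{contexts}\Big]\le e^S,\qquad S=\frac1{B^2}\sum_x\big((1+2\chi)^{n_x}-1\big).$$

When $S\le1$, the conditional total variation distance is at most $\frac12\sqrt{e-1}<0.66$. If $\mathbb ES\le1/10$, Markov's inequality would bound the overall distance by $0.76$, a contradiction. Since $n_x$ is binomial, we conclude that
$$\frac1{10}<\mathbb ES\le\frac X{B^2}\big(e^{2\chi T/X}-1\big).$$
This gives $T>\frac X{32\epsilon^2}\log\big(1+\frac{B^2}{10X}\big)=\Omega\big(X\log(1+A^2/X)/\epsilon^2\big)$. ∎

### A.6 Proofs of the corollaries

*Corollary 1.* Here $K=M-1\ge A^2$, so $H=\Theta(\log M)$. For the upper bound on envy, run MIX for every user with confidence $\delta/M$. For the lower bound, use the family of Theorem 2 and give all users but the target a constant reward of $1/2$. These users are never envious and can be simulated, so a system audit yields an audit of the target.

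For optimality, run SPOT for every user with $\delta'=\delta/(2M)$, and reject if any run rejects. The failures charged to $\delta'$ in App. A.4 have total probability at most $\delta/2$. To avoid a false certificate, an endless trial is needed for only one fixed user whose policy is not $\epsilon$-optimal. This fails with probability at most $\delta/2$. Each user's cost is at most $8N+20\ell/\epsilon$, which is the stated bound. ∎

*Corollary 2.* AUDIT samples $\tilde M=\lceil\log(3/\delta)/\lambda\rceil$ users and $\lceil\log(3\tilde M/\delta)/\log\frac1{1-\gamma}\rceil$ policies for each. It audits each sampled user at confidence $\delta/(3\tilde M)$. Its proof of correctness (Do et al. 2022, Th. 2) uses only the correctness of these single-user audits. Replacing OCEF by MIX gives the upper bound, because changing $K$ by a constant factor changes $D$ by at most a constant factor.

For the lower bound, take the family of Theorem 2 with $K=\lfloor1/(4\gamma)\rfloor$, and a system of $2K$ users. The first $K$ users have policy $\pi^0$ and share one environment. The others have policies $\pi^1,\dots,\pi^K$ and a constant reward of $1/2$.

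If $\mu^*=\mu_0$ in the shared environment, nobody is envious. If $\mu^*>\mu_0+\epsilon$, half of the users gain more than $\epsilon$ from a fraction at least $1/(2K)>\gamma$ of the policies, so the system is not $(\epsilon,\gamma,\lambda)$-envy-free. Interleaving the rounds of the first $K$ users thus yields a correct single-user audit whose cost is the total cost of the system audit. The cost bound of Theorem 2 applies to it. ∎
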